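# The Width of Prediction Intervals in the Marginal Distribution Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Choice data on past assortments confine the predictions of the marginal distribution model on a new assortment to intervals. We ask how many assortments must be observed before these intervals are narrow, and whether grouping the products lowers this number. For $n$ products, positive choice probabilities and the worst distribution of assortments, we show that (a) the number lies between $n^{4/3}$ and $n^{1.382}$ for every grouping, and (b) for paired comparisons with $K\le n^{1/3}$ equal groups it is $nK$, up to logarithmic factors. A common marginal therefore makes nearly linear data sufficient for pairs, but not for triples. The lower bounds come from point-line incidences, and the general upper bound from a new extremal theorem for edge-ordered graphs.

## 1 Introduction

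The marginal distribution model (MDM) of Natarajan et al. (2009) describes consumer choice through the marginal distributions of the random utilities. Ruan et al. (2022) characterize the data it can represent. They also introduce a grouped version, G-MDM, in which products in one group share a marginal, and derive prediction intervals for unseen assortments. In their experiments the intervals shrink as assortments are added, and are much narrower when the grouping is used.

This raises the question of how fast the intervals are guaranteed to shrink, and how much of that rate is due to grouping. We consider a seller who observes exact choice probabilities on $m$ independently drawn assortments. For a new assortment from the same distribution, she reports every prediction made by a G-MDM consistent with her data.

**Key Contributions:**

1. We bound the expected width of her report for every distribution of assortments (Section 3). Up to logarithmic factors, the number of assortments needed for a small constant width is as follows.

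| Observed data | Grouping | Assortments needed |
|---|---|---|
| Positive probabilities | any | between $n^{4/3}$ and $n^{1.382}$ |
| Positive probabilities, pairs only | $K\le n^{1/3}$ equal groups | $nK$ |
| Positive probabilities, one product always offered | any | $n$ |
| Zero probabilities allowed | any | $n^2$ |

2. In Section 4, we show that the assortments left undetermined by the other data form an edge-ordered graph in which no edge can be bypassed. We prove that such graphs have $O(N^{1.382})$ edges on $N$ vertices.

3. In Section 5, we construct data on order $n^{4/3}$ triples, none of which is determined by the others, even with identical marginals. Hence, beyond pairs, grouping lowers the worst-case exponent by less than $0.05$.

The last three rows of the table are tight up to logarithmic factors. We do not determine the exact exponent in the first row.

## 2 Related Work and Preliminaries

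MDM contains multinomial logit (Mishra et al., 2014), and with identical marginals it is the additive perturbed utility model of Fudenberg et al. (2015). The intervals in Corollary 3 of Ruan et al. (2022) hold one fitted set of utilities and multipliers fixed. The revised version of that paper takes extremes over all consistent MDMs, following the robust approach of Farias et al. (2013). We use this second definition, with groups, since it always contains the truth. We know of no earlier bounds on the rate at which these intervals shrink.

Our leave-one-out argument follows the work on inference dimension of Kane et al. (2017). The pigeonhole step in Section 4.2 is from Kane et al. (2019, Theorem 1.6). Section 5 combines the standard grid of points and lines with the device of Bílka et al. (2010) for placing incidences on a parabola.

Several problems are close to our graph problem. Pach and Tardos (2006) prove an $O(N^{4/3})$ bound for 0-1 matrices, but forbid a larger family of cycles. Bodwin et al. (2023) study bridge-free path systems, where a detour may switch paths in any order. Our graphs avoid the edge-ordered four-cycle of Janzer et al. (2024), which alone gives only $O(N^{3/2})$. Our proof uses the edge-peeling of Gerbner et al. (2023), and its chains of vertex sets are in the spirit of Fox and Pham (2024).

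### 2.1 Preliminaries

Let $\mathcal N=[n]=\{1,\dots,n\}$ be partitioned into groups $G_1,\dots,G_K$, and let $g(i)$ be the group of product $i$. An assortment is a subset of $\mathcal N$ with at least two products.

**Group marginal distribution model.** A G-MDM consists of utilities $\nu\in\mathbb R^n$ and marginals $F_1,\dots,F_K$.

**Assumption 1.** Each $F_l$ is absolutely continuous, has a finite mean and is strictly increasing on its support.

By the optimality conditions of the model, its choice probabilities are
$$p_{i,S}=1-F_{g(i)}(\lambda_S-\nu_i),\qquad i\in S, \tag{1}$$
where the multiplier $\lambda_S$ makes them sum to one. Write $z_{i,S}=\nu_i-\lambda_S$. The model is *positive* if all $p_{i,S}>0$. We use the following form of Theorem 1 of Ruan et al. (2022).

**Lemma 1.** (a) In a G-MDM, let $g(i)=g(j)$. If $p_{i,S}<p_{j,T}$, then $z_{i,S}<z_{j,T}$. If $0<p_{i,S}=p_{j,T}<1$, then $z_{i,S}=z_{j,T}$.

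(b) Let positive choice probabilities be given on a collection of assortments, together with numbers $\nu,\lambda$. Suppose each group is split into types so that:

- within a type, the $z_{i,S}$ are ordered exactly as the $p_{i,S}$, ties included;
- different types of one group have their probabilities in disjoint intervals.

Then a positive G-MDM reproduces the probabilities.

*Proof.* Part (a) follows from (1). For (b), add a constant to the utilities of each type so that the two orders agree on each whole group. Interpolate the points $(-z_{i,S},1-p_{i,S})$ of the group linearly and attach exponential tails. The resulting marginals satisfy (1) and have full support. □

**Width of the prediction intervals.** Given a true G-MDM $p$ and an observed collection $\mathcal S$, define
$$w(A\mid\mathcal S)=\sup_{q,q'}\ \frac12\sum_{i\in A}|q_{i,A}-q'_{i,A}|.$$
Here $q,q'$ range over all G-MDMs with the given grouping that agree with $p$ on $\mathcal S$. This is the largest length of a prediction interval for the revenue of $A$ under prices in $[0,1]$. In particular, it bounds the interval for each choice probability.

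A *regime* specifies the grouping and the allowed true models and assortments. Its worst expected width is
$$W_m=\sup_{p,\mathcal D}\ \mathbb E\,w(A\mid\{S_1,\dots,S_m\}),$$
where $S_1,\dots,S_m,A$ are independent draws from a distribution $\mathcal D$ on the allowed assortments.

## 3 The Width of the Prediction Intervals

### 3.1 Rates for G-MDM

We say that a regime has *rate between $H_1$ and $H_2$* if
$$c_1\min\Big\{1,\frac{H_1}{m}\Big\}\le W_m\le c_2\,\frac{H_2\log n\,\log(2m)}{m}$$
for all $m\ge1$ and $n\ge n_0$. The positive constants $c_1,c_2,n_0$ are absolute. Throughout, $\rho=(3-\sqrt5)/2=0.38196\ldots$.

**Theorem 1. (Rate for general assortments).** For positive true models and every grouping, the rate is between $n^{4/3}$ and $n^{1+\rho}\log^2n$. The lower bound holds even when every assortment has three products.

**Theorem 2. (Effect of grouping on paired comparisons).** For positive true models, assortments of two products, and $K$ groups whose sizes differ by at most one, the rate is between $n\min\{K,n^{1/3}\}$ and $nK\log n$. The upper bound holds for any group sizes.

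Two simpler regimes complete the table. The second covers an outside option that is always offered and whose share is observed.

**Proposition 1.** For every grouping, one may take $H_1=H_2=n^2$ if the true model is unrestricted. One may take $H_1=H_2=n$ if it is positive and every assortment contains product $1$.

The upper bounds are proved in Section 4 and the lower bounds in Section 5.

### 3.2 Reduction to a counting problem

For $\epsilon\in(0,1]$, put a probability $x$ in the bin
$$\kappa(x)=\lfloor\log_{1+\epsilon}(1+nx)\rfloor\in\{0,\dots,J-1\},\qquad J=O(\epsilon^{-1}\log n).$$
Call $A\in\mathcal S$ *loose* if some G-MDM $q$ agrees with $p$ on $\mathcal S\setminus\{A\}$ and, for some $i_A,j_A\in A$,
$$\kappa(q_{i_A,A})>\kappa(p_{i_A,A}),\qquad \kappa(q_{j_A,A})<\kappa(p_{j_A,A}). \tag{2}$$
For each loose $A$, fix such a *witness* $q$ and such products $i_A,j_A$.

**Lemma 2.** (a) Let $H\ge1$. If for every $\epsilon$, every instance $(p,\mathcal S)$ of a regime has at most $HJ$ loose assortments, then $W_m=O(H\log n\log(2m)/m)$.

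(b) If some instance has $M\ge2$ assortments and $w(A\mid\mathcal S\setminus\{A\})\ge1/4$ for all $A\in\mathcal S$, then $W_m\ge\min\{1,M/m\}/32$.

*Proof.* (a) Suppose probability vectors $x,y$ on $A$ satisfy $\kappa(x_i)\le\kappa(y_i)$ for all $i$. Then $x_i-y_i\le\epsilon(y_i+1/n)$, so their total variation distance is at most $2\epsilon$. Hence $w(A\mid\mathcal S\setminus\{A\})>4\epsilon$ implies that $A$ is loose.

Among $m+1$ draws, a repeated assortment has width zero given the other draws. Thus at most $HJ$ draws have width above $4\epsilon$ given the others. By symmetry, $\mathbb P(w>4\epsilon)\le HJ/(m+1)$. Integrating over $4\epsilon\in[1/m,1]$ and adding $1/m$ gives the bound.

(b) Give $M-1$ of the assortments probability $\pi=\min\{1/M,1/(2m)\}$ each, and give the remaining mass to the last. Each of the former is unseen with probability at least $1/2$. Removing data cannot reduce the width, so $W_m\ge(M-1)\pi/8$. □

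## 4 Upper Bounds on the Width

### 4.1 The graph of loose assortments

Consider a simple bipartite graph with a left side, a right side and linearly ordered edges. A walk is *increasing* if each edge is later than the one before. A *bypass* of an edge $\ell r$ is an increasing walk from its left end $\ell$ to its right end $r$ that avoids this edge. Let $\mathrm{ex}(N)$ be the largest number of edges in a bypass-free graph with at most $N$ vertices on each side.

**Theorem 3. (Size of bypass-free graphs).** $\mathrm{ex}(N)=O(N^{1+\rho}\log^2N)$.

The proof is in the appendix. To apply it, order $\mathcal S$ by decreasing true multiplier, breaking ties arbitrarily. Represent each loose $A$ by an edge with left end $(j_A,\kappa(p_{j_A,A}))$ and right end $(i_A,\kappa(p_{i_A,A}))$. Call the resulting graph $\Gamma$.

**Lemma 3.** $\Gamma$ has no parallel edges. If $p$ is positive, $\Gamma$ is bypass-free.

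*Proof.* Let $\lambda'$ be the multipliers of the witness $q$ for $A$. If another edge $S$ shares the left end of $A$, then (2) gives $q_{j_A,A}<p_{j_A,S}=q_{j_A,S}$. By Lemma 1(a), $\lambda'_A>\lambda'_S$. Likewise $\lambda'_T>\lambda'_A$ for any other edge $T$ at the right end. This excludes parallel edges.

Now let $p$ be positive. Suppose $S$ precedes $T$, both differ from $A$, and both contain a product $k$. Then $0<q_{k,S}\le q_{k,T}<1$, so $\lambda'_S\ge\lambda'_T$. A bypass $S_1,\dots,S_h$ of $A$ would therefore give
$$\lambda'_A>\lambda'_{S_1}\ge\dots\ge\lambda'_{S_h}>\lambda'_A,$$
which is impossible. □

*Proof of the upper bounds in Theorem 1 and Proposition 1.* Define
$$\Psi(S)=\sum_{i\in\mathcal N}\kappa\big(1-F_{g(i)}(\lambda_S-\nu_i)\big),$$
where the sum includes products not offered in $S$. Every term is nondecreasing along the order on $\mathcal S$. Split $\mathcal S$ into at most $J$ parts by the value of $\lfloor\Psi(S)/n\rfloor$. Within a part, $\Psi$ rises by less than $n$, so fewer than $2n$ product-bin pairs occur.

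By Lemma 3, there are at most $4n^2J$ loose assortments in general, and at most $\mathrm{ex}(2n)J$ when $p$ is positive.

If in addition every assortment contains product $1$, the comparison $\lambda'_S\ge\lambda'_T$ holds for all $S$ preceding $T$ other than $A$. Each edge must then be the first at its left end or the last at its right end. This leaves at most $2nJ$ edges. Lemma 2(a) gives all three bounds. □

### 4.2 Paired comparisons

*Proof of the upper bound in Theorem 2.* Classify the loose pairs by the triple $(g(i_A),g(j_A),\kappa(p_{i_A,A}))$. List one class as $A_1,\dots,A_M$ in nondecreasing order of $p_{i_A,A}$. Let $h_s\in\mathbb Z^n$ have entry $1$ at $i_{A_s}$, entry $-1$ at $j_{A_s}$, and zeros elsewhere.

The two probabilities in a pair sum to one. We may therefore apply Lemma 1(a) to both groups and subtract, which cancels the multipliers. For $s<M$, the utilities $\nu'$ of the witness for $A_s$ then satisfy
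$$\nu'\cdot h_{s+1}\le\dots\le\nu'\cdot h_M<\nu'\cdot h_s. \tag{3}$$

Let $n'$ be the sum of the two group sizes. Every subset sum of the $M-1$ vectors $h_{u+1}-h_u$ is supported on these groups and has integer entries in $[-M,M]$. If $2^{M-1}>(2M+1)^{n'}$, two subset sums coincide. Subtract them and let $s$ be the first index with a nonzero coefficient. This gives
$$h_s=h_{s+1}+\sum_{s<u<M}\sigma_u(h_{u+1}-h_u),\qquad \sigma_u\in\{-1,0,1\}.$$
The weak inequalities in (3) now yield $\nu'\cdot h_s\le\nu'\cdot h_M$, contradicting the strict one.

Since $M\le n^2$, we conclude that $M=O(n'\log n)$. The values of $n'$ sum to $2nK$ over ordered pairs of groups. There are thus $O(JnK\log n)$ loose pairs, and Lemma 2(a) applies. □

## 5 Lower Bounds on the Width

### 5.1 Products indexed by points and lines

Fix positive integers $d$ and $B$. For each $f=(x,a,b)\in[d]\times[d]\times[B]$, put
$$y=b-ax,\qquad t=x+da.$$
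Assortment $A_f$ contains a *point product* $r=(x,y)$ and a *line product* $\ell=(a,b)$. These $d^2B$ assortments are distinct. There are $B$ line products for each $a$, and at most $B+d^2$ point products for each $x$. We call $t$ the *block* of $f$; it determines $(x,a)$. Given utilities and multipliers, write
$$\alpha_f=\nu_r-\lambda_f,\qquad \beta_f=\nu_\ell-\lambda_f.$$

The relation $y=b-ax$ lets the utility difference $\nu_r-\nu_\ell$ follow a parabola in $t$ with its peak at any chosen block. Fix a target $e=(x^*,a^*,b^*)$ in block $t^*$, and functions $\xi,\zeta$ with $\xi(x^*)=\zeta(a^*)=0$. Set
$$\delta_f=-C(t-t^*)^2+\xi(x)y+\zeta(a)b+\tfrac12\mathbf 1[(a,b)=(a^*,b^*)].$$

**Lemma 4.** For all large $C$, there are $\nu,\lambda$ such that $\lambda_f$ strictly increases with $b$ in every block and
$$(\alpha_f,\beta_f)=\begin{cases}(\delta_f,\,0)&t<t^*,\\ (0,\,0)&t=t^*,\ f\ne e,\\ (1/4,\,-1/4)&f=e,\\ (0,\,-\delta_f)&t>t^*.\end{cases}$$

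*Proof.* Take
$$\nu_r=-C(x^2-2t^*x-2dy)+\xi(x)y,$$
$$\nu_\ell=C\big((da-t^*)^2+2db\big)-\zeta(a)b-\tfrac12\mathbf 1[(a,b)=(a^*,b^*)].$$
Since $ax=b-y$, we have $\nu_r-\nu_\ell=\delta_f$. For $f\ne e$, put $\lambda_f=\nu_\ell$ if $t\le t^*$ and $\lambda_f=\nu_r$ if $t>t^*$. Put $\lambda_e=(\nu_r+\nu_\ell)/2$. Raising $b$ by one within a block raises $\lambda_f$ by $2Cd$ plus a term independent of $C$. □

For large $C$, this solution has three further properties.

- Outside block $t^*$, $\delta_f<0$. Hence $\alpha_e$ is the unique largest $\alpha_f$, and $\beta_e$ is the unique smallest $\beta_f$.
- From one block to the next, $\delta_f$ increases before $t^*$ and decreases after $t^*$.
- Within a block, raising $b$ by one changes $\delta_f$ by an amount within $1/2$ of $\xi(x)+\zeta(a)$.

### 5.2 Triples with identical marginals

*Proof of the lower bound in Theorem 1.* A model with one marginal is a G-MDM for every grouping, so it suffices to take $K=1$. Add one *filler product* $k$ for each block, and let $A_f=\{r,k,\ell\}$. Order the indices $f$ lexicographically by $(t,b)$. Choose $\eta_f\in(0,0.01)$ strictly increasing in this order, and set
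$$(p_{r,A_f},\,p_{k,A_f},\,p_{\ell,A_f})=(0.37+\eta_f,\ 0.34-2\eta_f,\ 0.29+\eta_f).$$
We apply Lemma 1(b) with points, fillers and lines as the types.

*The data are feasible.* Take $\nu_r=2y$, $\nu_\ell=2b$ and $\lambda_f=b-Ct$. Then
$$\alpha_f=Ct+b-2ax,\qquad\beta_f=Ct+b,$$
and both strictly increase along the order for large $C$. Also $\lambda_f$ strictly increases within each block. With $\nu_k=-C't$ and $C'$ large, $\nu_k-\lambda_f$ therefore strictly decreases along the whole order. Lemma 1(b) gives a positive true model.

*No assortment is determined by the others.* Fix $e$ and apply Lemma 4 with $\xi(x)=x^*-x$ and $\zeta(a)=d(a^*-a)$. Since $\xi+\zeta=t^*-t$, both $\alpha_f$ and $\beta_f$ are nondecreasing on the indices $f\ne e$.

Add a small positive multiple of the first solution. Both sequences become strictly increasing on $f\ne e$, while $\alpha_e$ stays largest and $\beta_e$ stays smallest. The multipliers still strictly increase within every block, including at $e$. We may thus choose the filler utilities as before.

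These numbers meet the conditions of Lemma 1(b) for the data obtained by moving probability $1/4$ from $\ell$ to $r$ in $A_e$ alone. Hence $w(A_e\mid\mathcal S\setminus\{A_e\})\ge1/4$.

With $B=d^2$, we have $d^4$ assortments on at most $4d^3$ products. Take $d=\lfloor(n/4)^{1/3}\rfloor$ and apply Lemma 2(b). □

### 5.3 Pairs with grouped marginals

*Proof of the lower bound in Theorem 2.* Let
$$d=\min\{K,\lfloor n^{1/3}/2\rfloor\},\qquad B=\lfloor n/(16d)\rfloor.$$
Merge the groups into $d$ classes, each with at least $\lfloor K/d\rfloor\lfloor n/K\rfloor\ge n/(4d)\ge2B+d^2$ products. A model with one marginal per class is a G-MDM for the original grouping. In class $h$ place two types: the points with $x=h$ and the lines with $a=h$.

Let $A_f=\{r,\ell\}$ and, for a sufficiently small $\eta>0$, set
$$p_{r,A_f}=1-p_{\ell,A_f}=0.6+\eta\big(B(a-x)+b\big).$$
Lemma 1(b) requires two orders. For fixed $x$, $\alpha_f$ must strictly increase lexicographically in $(a,b)$. For fixed $a$, $\beta_f$ must strictly increase lexicographically in $(x,-b)$. Both hold with $\nu_r=y$, $\nu_\ell=-b$, $\lambda_f=-Ct$ and $C$ large. The data thus come from a positive model.

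For a target $e$, apply Lemma 4 with $\xi(x)=|x-x^*|$ and $\zeta(a)=|a-a^*|$. Outside block $t^*$, $\delta_f$ strictly increases with $b$. Both required orders therefore hold weakly on $f\ne e$. Adding a small positive multiple of the first solution makes them strict and keeps $\alpha_e$ and $\beta_e$ extreme.

By Lemma 1(b), we may again move probability $1/4$ from $\ell$ to $r$ in $A_e$ alone. Lemma 2(b) applies with $M=d^2B=\Omega(n\min\{K,n^{1/3}\})$. □

### 5.4 Zero probabilities and a common product

*Proof of the lower bounds in Proposition 1.* With marginals uniform on $[0,1]$, product $i$ is always chosen from $\{i,j\}$ when $\nu_i-\nu_j\ge1$. Give half the products utility $1$ and the rest utility $-1$, and observe all $\lfloor n^2/4\rfloor$ pairs across the halves. Resetting both utilities of one such pair to $0$ changes its probabilities to $1/2$ and preserves all other data.

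For the second regime, identical exponential marginals give multinomial logit. Observe the $n-1$ pairs $\{1,j\}$. Changing $\nu_j$ moves the probabilities of one pair freely and affects no other. Apply Lemma 2(b) in both cases. □

## Appendix: Proof of Theorem 3

We find many large sets of left vertices, each of which reaches all later sets by increasing walks. The latest edges of these sets must then lead to disjoint sets of right vertices.

Fix $N_0\ge2$, put $c=\lfloor\log_2N_0\rfloor+1$, and let
$$\Lambda=\max_{1\le N\le N_0}\frac{\mathrm{ex}(N)}{N^{1+\rho}}\ge1.$$
We show that $\Lambda=O(c^2)$. Take a graph attaining the maximum, with $N$ vertices per side and $dN$ edges, where $d=\Lambda N^\rho$. We may assume $d\ge8$.

**Step 1: three facts.**

(F1) No nonempty increasing walk from a left vertex returns to it. Otherwise, deleting its last edge gives a bypass of that edge.

(F2) Two left vertices have at most two common neighbors. Each common neighbor gives an increasing two-edge walk between them in some direction. With three, two walks have the same direction, say $\ell r\ell'$ and $\ell r'\ell'$ with $r\ell'$ earlier than $r'\ell'$. Then $\ell r\ell'r'$ is a bypass of $\ell r'$.

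(F3) If a subgraph with nonempty sides $X,Y$ has at least $\tau\max\{|X|,|Y|\}$ edges, then $\Lambda\min\{|X|,|Y|\}^\rho\ge\tau$. To see this, keep only the $\min\{|X|,|Y|\}$ vertices of highest degree on the larger side and use the definition of $\Lambda$.

**Step 2: an increasing random walk.** Put
$$b=\lfloor d/4\rfloor,\qquad D=\lceil8c\Lambda d^\rho\rceil,\qquad s=\Big\lceil\frac{d}{4Dc^2}\Big\rceil-1.$$
At each left vertex, *reserve* its latest $2b$ edges, or all its edges if it has fewer. At least $dN/2$ edges are unreserved.

Perform $sc^2$ rounds on the unreserved edges. In a round, every vertex marks its latest $D$ remaining edges, or all of them if it has fewer. All marked edges are then deleted. A round deletes at most $2DN$ edges, so some edge survives every round.

If an edge survives a round, each of its ends marked exactly $D$ later edges in that round. Start at an end of an edge that survives all rounds, and go through the rounds in reverse order. At each step, follow a uniformly chosen edge marked by the current vertex in the current round. There are always $D$ choices, and every possible trajectory is increasing. Divide the walk into $s$ stages of $c^2$ steps.

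**Step 3: each stage passes through many left vertices.** Suppose a stage starts at $v$. We claim that it has a possible endpoint $v'$ and an interior step at which at least $d$ left vertices lie on possible trajectories from $v$ to $v'$.

Choose an endpoint $v'$ with probability at least $1/N>2^{-c}$. For $x$ reachable from $v$ at step $k$ of the stage, let $P_k(x)$ be the probability of ending at $v'$ from there. Let $\mu_k=\max_xP_k(x)$. Since $P_k(x)$ is an average of values of $P_{k+1}$,
$$2^{-c}<\mu_0\le\mu_1\le\dots\le\mu_{c^2}=1.$$
Hence $\mu_k\ge\mu_{k+c}/2$ for some $k\le c^2-c$.

For $0\le h\le c$, put $\theta_h=\frac12-\frac{h}{4c}$. Let $V_h$ consist of the vertices $x$ reachable at step $k+h$ with $P_{k+h}(x)\ge\theta_h\mu_{k+c}$. The set $V_0$ is nonempty. If $h<c$ and a fraction $\phi$ of the moves from $x\in V_h$ enter $V_{h+1}$, then $\theta_h\le\phi+\theta_{h+1}$. Thus each $x\in V_h$ has at least $D/(4c)$ neighbors in $V_{h+1}$.

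Since $|V_c|<2^c$, some $h<c$ has $|V_{h+1}|\le2|V_h|$. Apply (F3) to these two sets with $\tau=D/(8c)\ge\Lambda d^\rho$. Both have at least $d$ vertices, and one lies on the left. Its step is interior, because trajectories from $v$ to $v'$ have only one vertex at the first and last steps. This proves the claim.

**Step 4: counting right vertices.** Apply the claim to the stages in turn, starting each at the endpoint chosen for the previous one. Select $b$ of the left vertices found in each stage, obtaining sets $X_1,\dots,X_s$. For $i<j$, every $\ell\in X_i$ reaches every $\ell'\in X_j$ by a nonempty increasing walk of unreserved edges. In particular, $\ell\ne\ell'$ by (F1).

Let $Y_i$ be the set of right ends of the reserved edges at $X_i$. Each vertex of $X_i$ has an unreserved edge, and hence exactly $2b$ reserved edges. By (F2),
$$|Y_i|\ge2b^2-2\binom b2\ge b^2.$$

The sets $Y_i$ are disjoint. Suppose $\ell r$ and $\ell'r$ are reserved, with $\ell\in X_i$, $\ell'\in X_j$ and $i<j$. The edge $\ell'r$ is later than every unreserved edge at $\ell'$. Appending it to the walk from $\ell$ to $\ell'$ gives a bypass of $\ell r$. Therefore $sb^2\le N$.

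By (F2) and convexity, $d(d-1)\le2N$, so also $b^2\le N$. As $b\ge d/8$,
$$\frac{d}{4Dc^2}\le s+1\le\frac{2N}{b^2}\le\frac{128N}{d^2}.$$
Using $D\le9c\Lambda d^\rho$, we obtain $d^{3-\rho}\le4608\,c^3\Lambda N$.

Finally, $\rho(3-\rho)=1$ and $d=\Lambda N^\rho$. Raising the last inequality to the power $\rho$ gives $\Lambda\le(4608\,c^3\Lambda)^\rho$. Since $\rho/(1-\rho)<2/3$, it follows that $\Lambda=O(c^2)$. □
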